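\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Finding Paths of Nearly Linear Length on Polytopes\\by the Shadow Vertex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the diameter of a polytope $P=\{x\in\RR^n : Ax\le b\}$, where $A\in\RR^{m\times n}$, grows only linearly with~$n$ when the flatness parameter~$\delta$ of Brunsch and R\"oglin is fixed. If $P$ is bounded, then two shadow vertex paths connect any given pair of vertices in an expected number of $O(n\delta^{-2}\log^2(n/\delta))$ steps. This is optimal up to the logarithmic factor: for every $n\ge\delta^{-2}$ there is a bounded polytope of diameter $\Omega(n\delta^{-2})$. The best previous upper bound, due to Dadush and H\"ahnle, is $O(n^2\delta^{-1}\log(n/\delta))$.

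For fixed~$\delta$ we also prove that the original algorithm of Brunsch and R\"oglin finds a path of expected length $O(n)$, even if $P$ is unbounded. Both upper bounds come from reading $\delta$ as the margin of a perceptron, which shows that $A$ admits only $m^{O(1/\delta^2)}$ edge directions.
\end{abstract}

\section{Introduction}

Let $A=[a_1,\ldots,a_m]^\T\in\RR^{m\times n}$ be a matrix of rank $n\ge2$, let $b\in\RR^m$, and let $x_1$ and $x_2$ be vertices of $P=\{x\in\RR^n : Ax\le b\}$. We want to connect $x_1$ and $x_2$ by few edges of~$P$. As in~\cite{BR}, we call $P$ a polytope whether or not it is bounded. Its \emph{diameter} is the largest number of edges that any pair of vertices requires.

Brunsch and R\"oglin~\cite{BR} measure the flatness of the vertices by a parameter $\delta=\delta(A)\in(0,1]$. It is the smallest nonzero distance between a normalized row of~$A$ and a hyperplane spanned by rows of~$A$. If $\delta=1$, then $P$ is a box and its diameter is at most~$n$. Yet the known bounds in terms of~$\delta$ are at least quadratic in~$n$ even in this case. They were designed to make the dependence on $1/\delta$ polynomial and small. We ask the complementary question: if $\delta$ is fixed, say $\delta=1/10$, does the diameter remain linear in the dimension? If so, how many steps does each dimension cost?

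\paragraph{Related work}
For general polytopes only quasi-polynomial bounds in the style of Kalai and Kleitman~\cite{KK} have been published. Dyer and Frieze~\cite{DF} obtained a polynomial bound for totally unimodular matrices, and Bonifas et al.~\cite{BDEHN} obtained one for integer matrices with bounded sub-determinants. Brunsch and R\"oglin~\cite{BR} showed that a randomized shadow vertex algorithm finds a path of expected length $O(mn^2/\delta^2)$. Simplex algorithms whose running time is polynomial in $1/\delta$ followed~\cite{EV,BGR}. The best bound to date is $O(n^2\delta^{-1}\log(n/\delta))$, due to Dadush and H\"ahnle~\cite{DH}. It needs only a \emph{local} version of~$\delta$, in which the minimum is taken over feasible bases.

Less is known about lower bounds. Dual transportation polyhedra, which are unbounded, can have quadratic diameter~\cite{Balinski}. Black and Criado~\cite{BC} observed that the permutahedron has quadratic diameter and local parameter $\Theta(n^{-1/2})$, and they pointed out that no lower bound matches the known upper bounds.

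The number of pairwise non-parallel rows of~$A$ has been studied in terms of the circuit imbalance. The bound of Dadush et al.~\cite{DEPRS} implies that this number is $O(n^4/\delta)$; see also Kroeker and Lund~\cite{KL}. Complete graphs show that any bound in terms of the circuit imbalance is at least quadratic in~$n$.

\paragraph{Our contribution}
We show that each dimension costs about $1/\delta^2$ steps. The upper bound is achieved by a simple algorithm, described in Section~\ref{sec:algorithm}, that does not need to know~$\delta$.

\begin{theorem}\label{thm:main}
If $P$ is bounded, then Algorithm~\ref{alg} computes a path from $x_1$ to $x_2$ of expected length
\[
 O\left(\frac n\delta\cdot\min\left\{\frac1\delta,\sqrt n\right\}\cdot\log^2\frac n\delta\right).
\]
In particular, the diameter of $P$ is $O(n\delta^{-2}\log^2(n/\delta))$.
\end{theorem}

Up to one logarithmic factor, this is smaller than the bound of Dadush and H\"ahnle by a factor of $\max\{n\delta,\sqrt n\}$. In high dimensions only logarithmic factors remain to be gained.

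\begin{theorem}\label{thm:lower}
For every $\delta_0\in(0,1]$ and every $n\ge\max\{2,\delta_0^{-2}\}$ there is a bounded $n$-dimensional polytope with $\delta\ge\delta_0$ whose diameter is at least $n/(21\delta_0^2)$.
\end{theorem}

At the price of a much worse dependence on~$\delta$, we can remove both the logarithms and the assumption that $P$ is bounded. For this the algorithm of~\cite{BR} need not be changed.

\begin{theorem}\label{thm:linear}
On every polytope $P$, bounded or not, the algorithm of Brunsch and R\"oglin computes a path from $x_1$ to $x_2$ of expected length at most $n\cdot2^{O(\delta^{-4}\log(2/\delta))}$.
\end{theorem}

Together, the three theorems answer both questions.

\begin{corollary}
Let $D(n,\delta_0)$ be the largest diameter of a bounded $n$-dimensional polytope with $\delta\ge\delta_0$. Then $D(n,\delta_0)=\Theta(n)$ for every fixed $\delta_0\in(0,1]$. Moreover, for all $n\ge\max\{2,\delta_0^{-2}\}$,
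\[
 \Omega\left(\frac n{\delta_0^2}\right)\le D(n,\delta_0)\le O\left(\frac n{\delta_0^2}\log^2n\right).
\]
\end{corollary}

The main new ingredient is a set of structural consequences of~$\delta$ (Lemma~\ref{lem:structure}). Over all right-hand sides~$b$, the edges of $P$ can have only $m^{O(1/\delta^2)}$ different directions. Furthermore, $A$ has only $O(n\delta^{-2}\sqrt{\log(n/\delta)})$ pairwise non-parallel rows, which is again tight up to the logarithmic factor. As a by-product, $\delta$ can be computed in polynomial time whenever it is bounded below by a constant.

Three questions remain open. We do not know whether Theorem~\ref{thm:main} extends to unbounded polytopes, nor whether it holds for the local version of~$\delta$. Also, we have no matching lower bound when $\delta$ is much smaller than $n^{-1/2}$.

\paragraph{Organization of the paper}
Section~\ref{sec:algorithm} presents the algorithms, and Section~\ref{sec:degeneracy} deals with degenerate polytopes. Section~\ref{sec:outline} explains the ideas of the analysis. The structural results about~$\delta$ are derived in Section~\ref{sec:delta}. We prove Theorems~\ref{thm:main} and~\ref{thm:linear} in Section~\ref{sec:analysis} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:probability} supplies two probabilistic tools, whose proofs do not depend on the rest of the paper.

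\section{The Shadow Vertex Algorithm}\label{sec:algorithm}

We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $\varphi(w)=(2\pi)^{-n/2}e^{-\|w\|^2/2}$ for the standard Gaussian density on~$\RR^n$. Integrals over subsets of a hyperplane refer to the $(n-1)$-dimensional volume $\vol_{n-1}$.

Except in Section~\ref{sec:lower}, we assume that the rows of~$A$ are distinct unit vectors. This can be achieved by scaling and by deleting redundant constraints, which changes neither $P$ nor~$\delta$.

\subsection{Shadow Vertex Paths}

The \emph{normal cone} of a vertex $x$ consists of all $w\in\RR^n$ for which $x$ maximizes $w^\T y$ over $y\in P$. It is generated by the rows that are tight at~$x$. Two vertices are neighbors if and only if their normal cones have a common facet~$F$. We call $F$ a \emph{wall} and denote a unit normal of $F$ by~$g_F$. The edge between the two vertices is parallel to~$g_F$.

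Let $c$ and $c'$ lie in the interiors of normal cones, and suppose that the segment $[c,c']$ avoids all faces of normal cones of dimension at most $n-2$. The normal cones along the segment then define a path $R(c,c')$ on~$P$, whose length is the number of walls that the segment meets. This is the path taken by the simplex method with the shadow vertex pivot rule. On a non-degenerate polytope each of its steps requires polynomially many arithmetic operations~\cite{Borgwardt,DH}. As in~\cite{BR}, we assume exact real arithmetic and exact sampling.

In this language the algorithm of~\cite{BR} reads as follows. Let the columns of $U,V\in\RR^{n\times n}$ be linearly independent rows of~$A$ that are tight at $x_1$ and at~$x_2$, respectively. Draw $\lambda,\mu\in(0,1]^n$ independently and uniformly, and output $R(U\lambda,V\mu)$.

\subsection{Our Algorithm}

Algorithm~\ref{alg} routes the path through the optimum of a Gaussian objective. The idea of a random intermediate objective is due to Dadush and H\"ahnle~\cite{DH}, who use an exponential distribution and three shadow vertex paths. Boundedness of~$P$ guarantees that the random objective has an optimum.

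\begin{algorithm}[ht]
\caption{Shadow Vertex Algorithm with a Gaussian Midpoint}\label{alg}
\begin{algorithmic}[1]
\STATE For $j=1,2$, let $c_j$ be the sum of the $n$ rows that are tight at $x_j$.
\STATE Draw $X\in\RR^n$ with density $\varphi$.
\STATE Compute the paths $R(c_1,X)$ and $R(c_2,X)$.
\STATE Join the first path to the reverse of the second, remove cycles, and output the result.
\end{algorithmic}
\end{algorithm}

\section{Degeneracy}\label{sec:degeneracy}

We use the standard reduction from~\cite[Section~3]{BR}. Increasing the entries of $b$ by tiny generic amounts yields a non-degenerate polytope~$\tilde P$, which is bounded if $P$ is. There is a map from the vertices of~$\tilde P$ onto those of~$P$ that sends neighbors to neighbors or to the same vertex. Both algorithms are run on~$\tilde P$, and the resulting path is mapped back to~$P$ without becoming longer. Since our upper bounds depend only on~$A$, we may assume that exactly $n$ constraints are tight at every vertex.

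All segments that we consider lie on lines $Z+\RR c$, where $c\neq0$ is fixed and $Z$ has a density. Such a line meets a given subspace of dimension at most $n-2$ only if $Z$ lies in a certain proper subspace. Likewise, it is contained in a given hyperplane with probability zero. Hence, the paths above are well defined with probability one, and we ignore the exceptional event.

\section{Outline of the Analysis}\label{sec:outline}

The path $R(c_1,X)$ has one edge for every wall that the ray $\{X+tc_1 : t\ge0\}$ meets. At time~$t$, the ray hits a wall~$F$ at a rate that is the product of two factors. The first is the area of~$F$ under the Gaussian density centered at~$tc_1$. The second is the speed $|g_F^\T c_1|$ of the ray in the direction normal to~$F$.

The total area of all walls is at most about $n/\delta$. This follows by comparing the surface of each normal cone with its volume, in the spirit of~\cite{BDEHN,DH}.

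The speed is where we depart from earlier work. Instead of bounding it by $\|c_1\|$, we use that a wall can only be hit when $g_F^\T(X+tc_1)=0$. At that moment the speed equals $|g_F^\T X|/t$. For an arbitrary unit vector~$g$, the quantity $|g^\T X|$ can be as large as $\|X\|\approx\sqrt n$. However, we will see that there are only $m^{O(1/\delta^2)}$ candidates for~$g_F$. With high probability, all of them satisfy $|g_F^\T X|=O(\sqrt{\log m}/\delta)$. Integrating over~$t$ costs a logarithmic factor and leads to Theorem~\ref{thm:main}.

To count the candidates, note that the inner product of a row and an edge direction is either zero or at least~$\delta$ in absolute value. A perceptron can therefore learn the sign pattern of an edge direction with $O(1/\delta^2)$ mistakes, and the list of mistakes identifies the direction.

For Theorem~\ref{thm:linear} we apply the same argument twice more, once with the roles of rows and edge directions exchanged. It shows that moving along an edge changes the slack of only a bounded number of constraints. This bounds the speed by a constant and the area by $O(n)$ for fixed~$\delta$.

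\section{The Parameter $\delta$}\label{sec:delta}

\begin{definition}
An \emph{edge direction} of $A$ is a unit vector that is orthogonal to $n-1$ linearly independent rows of~$A$. Let $G$ be the set of all edge directions. We set
\[
 \delta=\min\left\{|a_i^\T g| : i\in[m],\ g\in G,\ a_i^\T g\ne0\right\}.
\]
By $\bar m$ we denote the largest number of pairwise non-parallel rows. By $s$ we denote the largest number of pairwise non-parallel rows that are all non-orthogonal to a common edge direction.
\end{definition}

Since $|a_i^\T g|$ is the distance of $a_i$ from the hyperplane $g^\perp$, this is the parameter $\delta(A)$ of~\cite{BR}. Note that $G=-G$, that $m\le2\bar m$, and that $G$ contains the unit normals of all facets of normal cones.

Large values of~$\delta$ are not restricted to boxes. Consider a polytope $\{x\ge0 : Mx=d\}$ inside the space $\{x : Mx=d\}$. Its constraint normals are projections of the vectors $-e_i$, and its edge directions are the support-minimal vectors $z\ne0$ in the kernel of~$M$. Hence, $\delta\ge1/K$ if all nonzero entries of these vectors satisfy $|z_i|\ge\|z\|/K$. For $p\times q$ transportation polytopes this gives $\delta\ge1/\sqrt{2p}$, however large $q$ is.

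We call two nonzero vectors $u$ and $z$ \emph{separated} if $u^\T z=0$ or $|u^\T z|\ge\delta\|u\|\|z\|$. A nonzero multiple of a row and a nonzero multiple of an edge direction are always separated.

A \emph{sign tree} is a rooted tree in which every inner node is labeled with a nonzero vector and has three children, indexed by $-1$, $0$, and~$1$. A vector $z$ travels from the root to a leaf by moving from a node with label~$u$ to the child with index $\mathrm{sign}(u^\T z)$. The next lemma combines Novikoff's mistake bound for the perceptron~\cite{Novikoff} with the familiar idea of encoding a hypothesis by the mistakes made in learning it~\cite{FW}.

\begin{lemma}\label{lem:tree}
Consider a sign tree of depth at most~$d$ and a set $S$ of vectors, each of which is separated from all labels. Then the vectors in~$S$ reach at most $(2d+1)^{4/\delta^2}$ leaves.
\end{lemma}

\begin{proof}
We may assume that all labels and all vectors in~$S$ have norm~$1$. Let $z\in S$. While following the path of~$z$, we maintain a vector~$y$, which is initially~$0$. At a node with label~$u$ we predict the index $\hat\sigma=0$ if $|u^\T y|<\delta/2$, and $\hat\sigma=\mathrm{sign}(u^\T y)$ otherwise. Let $\sigma=\mathrm{sign}(u^\T z)$ be the true index. If $\sigma\neq\hat\sigma$, then we have made a \emph{mistake}. In this case we set $\tau=\mathrm{sign}(\sigma-\hat\sigma)$ and replace $y$ by $y+\frac\delta2\tau u$.

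At every mistake we have $\tau u^\T(z-y)\ge\delta/2$. Indeed, if $\hat\sigma=0$, then $\tau u^\T z\ge\delta$ and $|u^\T y|<\delta/2$. If $\hat\sigma\ne0$, then $\tau=-\hat\sigma$, and so $\tau u^\T z\ge0$ and $\tau u^\T y\le-\delta/2$. Consequently,
\[
 \left\|z-y-\tfrac\delta2\tau u\right\|^2=\|z-y\|^2-\delta\tau u^\T(z-y)+\frac{\delta^2}4\le\|z-y\|^2-\frac{\delta^2}4 .
\]
Initially $\|z-y\|^2=1$, so there are at most $4/\delta^2$ mistakes.

For each mistake, record its depth and which of the two indices other than $\hat\sigma$ was the true one. From this record the whole procedure can be replayed without knowing~$z$. Hence, the record determines the leaf. Padded with blanks, it is a word of length $\lfloor4/\delta^2\rfloor$ over an alphabet of size $2d+1$.
\end{proof}

\begin{lemma}\label{lem:structure}
The following claims hold for every matrix $A$ of rank~$n$.
\begin{enumerate}
\item\label{c:directions} $\ln|G|\le\min\{4/\delta^2,n\}\cdot\ln(2\bar m+1)$.
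\item\label{c:rows} $\bar m=O\big(n\delta^{-2}\sqrt{\log(n/\delta)}\big)$.
\item\label{c:support} $s\le2^{O(\delta^{-4}\log(2/\delta))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Claim~\ref{c:directions}, take the sign tree of depth~$\bar m$ that queries one row from each parallel class. The rows orthogonal to an edge direction determine it up to sign, and any nonzero answer determines the sign. So distinct edge directions reach distinct leaves, and Lemma~\ref{lem:tree} gives $|G|\le(2\bar m+1)^{4/\delta^2}$. In addition, $|G|\le2\binom{\bar m}{n-1}\le(2\bar m+1)^n$.

For Claim~\ref{c:rows}, consider the cones into which the $\bar m$ hyperplanes $a_i^\perp$ divide~$\RR^n$. They are pointed because $A$ has rank~$n$. Their extreme rays are generated by edge directions, and their facets are normal to rows. Thus, Theorem~\ref{thm:area} applies with $S=G$ and $z=0$. The walls tile the $\bar m$ hyperplanes, and the integral of $\varphi$ over each hyperplane is $1/\sqrt{2\pi}$. With Claim~\ref{c:directions} we obtain
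\[
 \bar m\le\sqrt{2\pi}\cdot\frac n{2\delta}\sqrt{2\ln|G|}\le\frac{2\sqrt\pi\,n}{\delta^2}\sqrt{\ln(2\bar m+1)} .
\]
Using $\ln(2\bar m+1)\le2\bar m$, we first get $\bar m\le8\pi n^2/\delta^4$. Substituting this into the logarithm yields the claim.

For Claim~\ref{c:support}, fix $g\in G$ and linearly independent rows $r_1,\ldots,r_{n-1}$ that span~$g^\perp$. We have to bound the size of
\[
 S=\left\{a_i/(a_i^\T g) : a_i^\T g\ne0\right\},
\]
which contains one point for each parallel class of rows not orthogonal to~$g$. Every $p\in S$ can be written uniquely as $p=g+\sum_jp(j)\,r_j$. We call $p(j)$ the $j$th coordinate of~$p$. Let $h_1,\ldots,h_{n-1}\in g^\perp$ be the basis dual to $r_1,\ldots,r_{n-1}$. Then
\[
 p^\T(h_j-vg)=p(j)-v\qquad\text{for all $p\in S$ and $v\in\RR$.}
\]
Suppose that $v=p(j)$ for some $p\in S$. Then $h_j-vg$ is orthogonal to $p$ and to all $r_l$ with $l\neq j$. These $n-1$ vectors are linearly independent, so $h_j-vg$ is a nonzero multiple of an edge direction.

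Let $v'\ne v$ be another value that the $j$th coordinate takes on~$S$. The point $p$ is orthogonal to $h_j-vg$. It is not orthogonal to $h_j-v'g$, but it is separated from it. Hence, the lines spanned by these two vectors form an angle whose sine is at least~$\delta$. All such lines lie in the plane spanned by $h_j$ and~$g$. Therefore, each coordinate takes at most $\pi/\delta$ values on~$S$.

We now build a sign tree that identifies an unknown point $p\in S$ in rounds. As long as two or more candidates remain, we pick a coordinate~$j$ on which they do not all agree. We then determine $p(j)$ by querying $h_j-vg$ for each of the at most $\pi/\delta$ possible values~$v$. If $k$ denotes the largest number of rounds needed for any point, then Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:S}
 |S|\le(2\pi k/\delta+1)^{4/\delta^2}.
\end{equation}

It remains to bound~$k$. Let $p_0$ be a point that needs $k$ rounds, and let $j_1,\ldots,j_k$ be the coordinates picked for it, which are distinct. For each $i\in[k]$ there is a point $p_i\in S$ that agrees with $p_0$ in the coordinates $j_1,\ldots,j_{i-1}$ and differs from it in coordinate~$j_i$.

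Fix $l\in\{0,\ldots,k\}$ and let $B_l=\{r_j : j\notin\{j_1,\ldots,j_l\}\}$. The coordinates $j_1,\ldots,j_l$ of the vectors $p_1-p_0,\ldots,p_l-p_0$ form a triangular matrix with nonzero diagonal. So these vectors and $B_l$ form a basis of~$g^\perp$, and $p_0,\ldots,p_l$ and $B_l$ form a basis of~$\RR^n$. Let $z_l$ be the vector with $p_0^\T z_l=1$ that is orthogonal to $p_1,\ldots,p_l$ and to~$B_l$. It is a nonzero multiple of an edge direction. For $i>l$ the difference $p_i-p_0$ lies in the span of~$B_l$. Hence, for $i\in[k]$,
\[
 p_i^\T z_l=\begin{cases}0&\text{if $i\le l$,}\\1&\text{if $i>l$.}\end{cases}
\]
Binary search with the labels $p_1,\ldots,p_k$ is therefore a sign tree of depth $d=\lceil\log_2(k+1)\rceil$ in which $z_0,\ldots,z_k$ reach distinct leaves. By Lemma~\ref{lem:tree},
\[
 2^{d-1}\le k+1\le(2d+1)^{4/\delta^2}.
\]
This implies $d=O(\delta^{-2}\log(2/\delta))$. Inserting $k\le2^d$ into~\eqref{eq:S} completes the proof.
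\end{proof}

Seymour~\cite{Seymour} showed that the hyperplanes of a matroid, given by an independence oracle, can be listed in time polynomial in the number of elements and hyperplanes. For the matroid formed by the rows of~$A$, the hyperplanes correspond to the pairs $\pm g\in G$. Evaluating the definition of $\delta$ on this list and using Claim~\ref{c:directions} gives the following result.

\begin{corollary}
For a rational matrix $A$ with not necessarily normalized rows, $\delta^2$ can be computed in time $m^{O(1/\delta^2)}$ times a polynomial in the encoding length of~$A$.
\end{corollary}

\section{Analysis}\label{sec:analysis}

We begin with one of the two paths computed by Algorithm~\ref{alg}.

\begin{lemma}\label{lem:ray}
Let $P$ be bounded, let $c$ be the sum of the rows that are tight at a vertex~$x$, and let $X$ have density~$\varphi$. Then the length $L$ of $R(c,X)$ satisfies
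\[
 \Ex L\le1+\frac n\delta\sqrt{2\ln\frac mn\cdot\ln|G|}\cdot\left(1+\ln\frac n\delta\right).
\]
\end{lemma}

\begin{proof}
Walls are cones, so $L$ is the number of walls met by the ray $\{X+tc : t\ge0\}$. Set $W=2\sqrt{\ln|G|}$, and let $\mathbb B$ be the event that $|g^\T X|\ge W$ for some $g\in G$. Since $G=-G$, a union bound gives
\[
 \Prob{\mathbb B}\le|G|\cdot e^{-W^2/2}=1/|G| .
\]
The ray meets each hyperplane $g^\perp$ at most once, and each of its points lies in at most one wall. Hence, $L\le|G|$, and the event $\mathbb B$ contributes at most~$1$ to $\Ex L$.

Now assume that $\mathbb B$ does not occur and that $X+tc$ lies in a wall~$F$. We make two observations. First,
\[
 t\,|g_F^\T c|=|g_F^\T X|<W .
\]
Second, $t<W/\delta$. To see this, let $\nu\in G$ be the inner unit normal of any facet of the normal cone of~$x$. Exactly one of the rows in the sum~$c$ does not lie in this facet, and so $\nu^\T c\ge\delta$. For $t\ge W/\delta$ we would have $\nu^\T(X+tc)>0$ for all such~$\nu$. Then $X+tc$ would lie in the interior of the normal cone, which meets no wall.

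Thus, outside of $\mathbb B$, the wall $F$ can only be hit at a time in the set
\[
 T_F=\{t\in[0,W/\delta] : t\,|g_F^\T c|\le W\},
\]
which does not depend on~$X$. Because $\|c\|\le n$, every positive $t\in T_F$ satisfies $|g_F^\T c|\le\min\{n,W/t\}$. Lemma~\ref{lem:crossing} yields
\begin{align*}
 \Ex L&\le1+\sum_F|g_F^\T c|\int_{T_F}\int_F\varphi(w-tc)\dd w\dd t\\
 &\le1+\int_0^{W/\delta}\min\left\{n,\frac Wt\right\}\cdot\sum_F\int_F\varphi(w-tc)\dd w\dd t .
\end{align*}
As $P$ is bounded, its normal cones cover~$\RR^n$. We apply Theorem~\ref{thm:area} to them, with $S$ being the set of rows and $z=tc$. It bounds the inner sum by $\frac n{2\delta}\sqrt{2\ln(m/n)}$ for every~$t$. The claim follows from
\[
 \int_0^{W/\delta}\min\left\{n,\frac Wt\right\}\dd t=W\left(1+\ln\frac n\delta\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{c:rows} of Lemma~\ref{lem:structure} and $m\le2\bar m$, both $\ln(m/n)$ and $\ln(2\bar m+1)$ are $O(\log(n/\delta))$. By Claim~\ref{c:directions},
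\[
 \sqrt{\ln|G|}=O\left(\min\{1/\delta,\sqrt n\}\cdot\sqrt{\log(n/\delta)}\right).
\]
Now apply Lemma~\ref{lem:ray} to $c_1$ and to~$c_2$, and add the two bounds.
\end{proof}

We turn to the algorithm of Brunsch and R\"oglin and no longer assume that $P$ is bounded. The Gaussian density is now replaced by the uniform density on a parallelepiped. The first step of the next proof is a geometric form of~\cite[Lemma~9]{BR}.

\begin{lemma}\label{lem:box}
Let the columns $v_1,\ldots,v_n$ of $V$ be linearly independent rows of~$A$, and let $\Pi$ be a translate of $V\cdot(0,1]^n$. Then
\[
 \sum_F\vol_{n-1}(F\cap\Pi)\le\frac{2ns}{\delta^2}\cdot|\det V| ,
\]
where the sum is over all walls.
\end{lemma}

\begin{proof}
For each wall $F$, choose a normal cone $C$ that has $F$ as a facet, and assign $F$ to the unique generator $a_i$ of~$C$ that does not lie in~$F$. If $w$ is in the relative interior of~$F$, then $w+\gamma a_i$ is in the interior of~$C$ for every $\gamma>0$, and hence in no wall. Consequently, the relative interiors of the walls assigned to~$a_i$ have pairwise disjoint orthogonal projections onto~$a_i^\perp$. This projection multiplies volumes in~$F$ by $|g_F^\T a_i|\ge\delta$.

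Up to a null set, the projection of~$\Pi$ is tiled by the projections of $n$ facets of~$\Pi$, one from each parallel pair. By Cramer's rule its volume is
\[
 \sum_{k=1}^n\left|\det[v_1,\ldots,v_{k-1},a_i,v_{k+1},\ldots,v_n]\right|=|\det V|\cdot\|V^{-1}a_i\|_1 .
\]
Summing over all rows, we obtain
\[
 \delta\sum_F\vol_{n-1}(F\cap\Pi)\le|\det V|\cdot\sum_{i=1}^m\|V^{-1}a_i\|_1 .
\]
The $k$th row of $V^{-1}$ equals $g_k^\T/(g_k^\T v_k)$, where $g_k\in G$ is orthogonal to all $v_l$ with $l\ne k$. We have $|g_k^\T v_k|\ge\delta$, and at most $2s$ rows of~$A$ are not orthogonal to~$g_k$. Therefore,
\[
 \sum_{i=1}^m\|V^{-1}a_i\|_1=\sum_{k=1}^n\sum_{i=1}^m\frac{|g_k^\T a_i|}{|g_k^\T v_k|}\le\frac{2ns}\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $c=U\lambda$ and $c'=V\mu$. Every point of the segment $[c,c']$ is a positive multiple of $c'+tc$ or of $c+tc'$ for some $t\in[0,1]$. By symmetry it suffices to count the walls met by the points of the first kind.

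Fix $\lambda$. At most $s$ columns of $U$ are not orthogonal to~$g_F$, so $|g_F^\T c|\le s$ for every wall~$F$. The vector $c'$ is uniformly distributed in $\Pi=V\cdot(0,1]^n$. By Lemmas~\ref{lem:crossing} and~\ref{lem:box}, the expected number of walls met is
\[
 \sum_F|g_F^\T c|\int_0^1\frac{\vol_{n-1}(F\cap(\Pi+tc))}{|\det V|}\dd t\le\frac{2ns^2}{\delta^2}.
\]
Hence, the expected length of the whole path is at most $4ns^2/\delta^2$. Claim~\ref{c:support} of Lemma~\ref{lem:structure} finishes the proof.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

We first construct a bounded polytope of dimension~$k$ with $1/\delta^2=O(k)$ and quadratic diameter. Its normal cones in the positive orthant come from the alcove subdivision of a dilated simplex~\cite{LP}. We reflect them into all other orthants, so that leaving the positive orthant offers no shortcut.

\begin{lemma}\label{lem:Q}
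For every $k\ge2$ there is a bounded $k$-dimensional polytope $Q_k$ with $\delta\ge1/\sqrt{2k}$ whose diameter is at least $\lfloor k^2/4\rfloor$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the set of intervals $I=\{i,\ldots,j\}$ with $1\le i\le j\le k-1$. Let $\chi_I\in\RR^k$ have entry $1$ on~$I$ and entry $-1$ elsewhere. These vectors are pairwise non-parallel because they are distinct and have the same last entry. We write $\mathbf 1$ for the all-ones vector, $|w|$ for the entrywise absolute value, and $\circ$ for the entrywise product. Since $|\mathcal I|<k^2$, the zonotope
\[
 Z=k^2\mathbf 1+\sum_{I\in\mathcal I}[-\chi_I,\chi_I]
\]
lies in the open positive orthant. Let $Q_k$ be the convex hull of the sets $\varepsilon\circ Z$ for $\varepsilon\in\{\pm1\}^k$. It is bounded and full-dimensional, and
\[
 h(w):=\max_{x\in Q_k}w^\T x=\max_{z\in Z}|w|^\T z=k^2\mathbf 1^\T|w|+\sum_{I\in\mathcal I}\big|\chi_I^\T|w|\big| .
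\]

Let us determine the normal cones. For $\varepsilon\in\{\pm1\}^k$ and $\sigma\in\{\pm1\}^{\mathcal I}$ define
\[
 C(\varepsilon,\sigma)=\left\{w : \varepsilon\circ w\ge0\text{ and }\sigma_I\chi_I^\T(\varepsilon\circ w)\ge0\text{ for all $I\in\mathcal I$}\right\}.
\]
The full-dimensional cones of this form cover~$\RR^k$. On $C(\varepsilon,\sigma)$ the function $h$ is linear with gradient $\varepsilon\circ(k^2\mathbf 1+\sum_I\sigma_I\chi_I)$. Different cones have different gradients. Indeed, $\varepsilon$ is the sign vector of the gradient, and in the interior of $C(\varepsilon,\sigma)$ the linear function that belongs to any $(\varepsilon,\sigma')$ with $\sigma'\ne\sigma$ is strictly smaller than~$h$. Hence, these cones are exactly the normal cones of~$Q_k$.

The facet normals of $Q_k$ are the extreme rays of these cones. By symmetry consider $\varepsilon=\mathbf 1$, and scale a vector $w$ on an extreme ray such that $\mathbf 1^\T w=2$. In terms of the prefix sums $y_j=w_1+\dots+w_j$, this slice of the cone is described by $y_0=0$, $y_k=2$, the inequalities $y_j-y_{j-1}\ge0$, and the inequalities $\sigma_I(y_j-y_{i-1}-1)\ge0$ for $I=\{i,\ldots,j\}$. A system of difference constraints with integral right-hand sides has integral vertices. So $w$ is a nonnegative integer vector whose entries sum to~$2$. Consequently, $Q_k$ can be described by rows of the form $\pm e_i$ and $\pm e_i\pm e_j$.

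If a vector is orthogonal to such a row, then so is its entrywise sign vector. Hence, every edge direction is a multiple of a vector $z\in\{-1,0,1\}^k$. For a row $a$ with $a^\T z\ne0$ we have $|a^\T z|\ge1$, $\|a\|\le\sqrt2$, and $\|z\|\le\sqrt k$. This shows that $\delta\ge1/\sqrt{2k}$.

Finally, we bound the diameter. A generic point of a wall lies on only one of the hyperplanes $e_l^\perp$ and $(\varepsilon\circ\chi_I)^\perp$. If this is a coordinate hyperplane, then the two adjacent cones have the same vector~$\sigma$. Otherwise they have the same vector~$\varepsilon$, and their vectors $\sigma$ differ in exactly one entry. Thus, each edge of~$Q_k$ changes at most one entry of~$\sigma$. The cone that contains the positive vectors close to~$e_k$ has $\sigma_I=-1$ for all~$I$. For $j=\lfloor k/2\rfloor$, the cone that contains the positive vectors close to~$e_j$ has $\sigma_I=1$ for all intervals that contain~$j$. There are $j(k-j)=\lfloor k^2/4\rfloor$ such intervals.
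\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\delta_0>1/2$, then the $n$-dimensional cube suffices. Otherwise, let $k=\lfloor1/(2\delta_0^2)\rfloor$. Then $k\ge2$, $k\ge1/(3\delta_0^2)$, and $n\ge2k$. Let $P$ be the product of $\lfloor n/k\rfloor$ copies of $Q_k$ and a cube of the remaining dimension. Its matrix is block diagonal, so its parameter $\delta$ is the minimum over the blocks and hence at least $1/\sqrt{2k}\ge\delta_0$. The diameter of a product is the sum of the diameters of its factors. For $P$ it is at least
\[
 \left\lfloor\frac nk\right\rfloor\cdot\left\lfloor\frac{k^2}4\right\rfloor\ge\frac{2n}{3k}\cdot\frac{2k^2}9\ge\frac{4n}{81\delta_0^2}\ge\frac n{21\delta_0^2}.\qedhere
\]
\end{proof}

If we include all rows $\pm e_i$ and $\pm e_i\pm e_j$ in every copy of~$Q_k$, then we still have $\delta\ge\delta_0$, while $\bar m=\Omega(n/\delta_0^2)$ and $|G|\ge3^k-1$. So Claims~\ref{c:directions} and~\ref{c:rows} of Lemma~\ref{lem:structure} are also tight up to logarithmic factors when $n\ge\delta_0^{-2}$.

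\section{Some Probability Theory}\label{sec:probability}

The first tool expresses the probability of hitting a wall as a product of speed and area. Dadush and H\"ahnle~\cite{DH} count crossings in the same way.

\begin{lemma}\label{lem:crossing}
Let $Z\in\RR^n$ have density~$f$, let $c\in\RR^n$, let $g$ be a unit vector, and let $F\subseteq g^\perp$ and $T\subseteq\RR$ be Borel sets. Then
\[
 \Prob{Z+tc\in F\text{ for some }t\in T}=|g^\T c|\int_T\int_Ff(w-tc)\dd w\dd t .
\]
\end{lemma}

\begin{proof}
If $g^\T c=0$, then the event implies $Z\in g^\perp$, and both sides are zero. Otherwise, $(w,t)\mapsto w-tc$ is a linear bijection from $g^\perp\times\RR$ to $\RR^n$ that multiplies volumes by $|g^\T c|$. The event states that $Z$ lies in the image of $F\times T$.
\end{proof}

The second tool bounds the Gaussian area of the walls. We used it for two different families of cones: the normal cones of~$P$, and the cones cut out by the hyperplanes~$a_i^\perp$. The divergence theorem is a standard way to bound Gaussian surface area; see, for example,~\cite{Ball}.

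\begin{theorem}\label{thm:area}
Consider finitely many pointed $n$-dimensional polyhedral cones that cover~$\RR^n$ and intersect in common faces, and call their facets walls. Let $S$ be a finite set of unit vectors that contains a generator of every extreme ray of these cones. Assume that $g_F^\T u=0$ or $|g_F^\T u|\ge\delta$ for every $u\in S$ and every wall $F$ with unit normal~$g_F$. Then, for every $z\in\RR^n$,
\[
 \sum_F\int_F\varphi(w-z)\dd w\le\frac n{2\delta}\sqrt{2\ln\frac{|S|}n}\,.
\]
\end{theorem}

\begin{proof}
For every cone $C$ choose a set $S_C\subseteq S\cap C$ of $n$ linearly independent vectors, and let $u_C$ be their sum. Let $\nu_F$ be the inner unit normal of a facet $F$ of~$C$. The numbers $\nu_F^\T u$ for $u\in S_C$ are nonnegative and not all zero. Hence, $\nu_F^\T u_C\ge\delta$. The divergence theorem for the rapidly decreasing vector field $w\mapsto\varphi(w-z)\,u_C$ gives
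\[
 \int_Cu_C^\T(w-z)\,\varphi(w-z)\dd w=\sum_{F\subseteq C}\nu_F^\T u_C\int_F\varphi(w-z)\dd w\ge\delta\sum_{F\subseteq C}\int_F\varphi(w-z)\dd w .
\]
Let $X$ have density $\varphi$, and set $Y=\frac1nu_C^\T X$, where $C$ is the almost surely unique cone that contains $X+z$. Every wall belongs to exactly two cones. Summing the inequality above over all cones therefore yields
\[
 2\delta\sum_F\int_F\varphi(w-z)\dd w\le n\cdot\Ex Y .
\]
The variable $Y$ is an average of $n$ of the standard Gaussian variables $u^\T X$ with $u\in S$. For every $\theta>0$, two applications of Jensen's inequality show that
\[
 e^{\theta\Ex Y}\le\Ex{e^{\theta Y}}\le\frac1n\sum_{u\in S}\Ex{e^{\theta u^\T X}}=\frac{|S|}n\cdot e^{\theta^2/2}.
\]
Taking logarithms and optimizing over $\theta$, we obtain $\Ex Y\le\sqrt{2\ln(|S|/n)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Balinski} M.~L. Balinski. The Hirsch conjecture for dual transportation polyhedra. \emph{Math. Oper. Res.} 9, 1984.

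\bibitem{Ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 1993.

\bibitem{BC} A.~E. Black and F.~Criado. Random shadows of fixed polytopes. arXiv:2406.06936, 2024.

\bibitem{BDEHN} N.~Bonifas, M.~Di Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier. On sub-determinants and the diameter of polyhedra. \emph{Discrete Comput. Geom.} 52, 2014.

\bibitem{Borgwardt} K.~H. Borgwardt. \emph{The Simplex Method: A Probabilistic Analysis}. Springer, 1987.

\bibitem{BGR} T.~Brunsch, A.~Gro{\ss}wendt, and H.~R\"oglin. Solving totally unimodular LPs with the shadow vertex algorithm. STACS 2015. arXiv:1412.5381.

\bibitem{BR} T.~Brunsch and H.~R\"oglin. Finding short paths on polytopes by the shadow vertex algorithm. ICALP 2013. arXiv:1304.7235.

\bibitem{DEPRS} D.~Dadush, F.~Eisenbrand, R.~Pinchasi, T.~Rothvoss, and N.~Singer. Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301, 2025.

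\bibitem{DH} D.~Dadush and N.~H\"ahnle. On the shadow simplex method for curved polyhedra. \emph{Discrete Comput. Geom.} 56, 2016. arXiv:1412.6705.

\bibitem{DF} M.~Dyer and A.~Frieze. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. \emph{Math. Program.} 64, 1994.

\bibitem{EV} F.~Eisenbrand and S.~Vempala. Geometric random edge. \emph{Math. Program.} 164, 2017.

\bibitem{FW} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 1995.

\bibitem{KK} G.~Kalai and D.~J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.} 26, 1992.

\bibitem{KL} M.~E. Kroeker and B.~Lund. Ordinary lines, point degrees, and matroid density. arXiv:2610.21415, 2026.

\bibitem{LP} T.~Lam and A.~Postnikov. Alcoved polytopes, I. \emph{Discrete Comput. Geom.} 38, 2007.

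\bibitem{Novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{Seymour} P.~D. Seymour. A note on hyperplane generation. \emph{J. Combin. Theory Ser. B} 61, 1994.

\end{thebibliography}

\end{document}
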